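# Minimax Policy Evaluation and Optimization for Deterministic Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based reinforcement learning in continuous time fits a vector field and a reward function to noisy measurements, and then evaluates or optimizes policies in the fitted model. Standard analyses inherit the error rate of the regression step, and it has been unclear what the best possible rates are. In this work we determine them for deterministic control-affine systems in $d$ dimensions that never come to rest, with unknown dynamics and rewards of Hölder smoothness $s\ge1$. Policy evaluation has minimax rate $n^{-s/(2s+d-1)}$, which saves one dimension over regression. Policy optimization under a strongly convex control cost has a phase transition. For $s\ge2$ it is harder than evaluation by a logarithmic factor only. For $s<2$ it is polynomially harder, with rate $n^{-2s/(3s+2d)}$. Our upper and lower bounds match up to constants, except for a logarithmic gap when $s<2$ and either the state is planar or the control is scalar.

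## 1 Introduction

Many systems controlled by reinforcement learning (RL), such as vehicles and robots, are described by ordinary differential equations (Doya, 2000). A common approach is to learn the right-hand side of the equation from data and to plan in the learned model (Yildiz et al., 2021; Treven et al., 2023). The usual analysis bounds the model error pointwise and propagates it with Grönwall's inequality. For $s$-smooth models on a $d$-dimensional state space, this gives the regression rate $n^{-s/(2s+d)}$ up to logarithms (Stone, 1982). In discrete time, the regression rate is indeed minimax optimal for estimating the action-value function (Chen and Qi, 2022).

In continuous time one may hope for more. A value is an integral along a trajectory, so errors made in different places should partly cancel. Koltchinskii et al. (2007) established such a cancellation for one integral curve of a twice differentiable vector field. To our knowledge, however, minimax rates have not been determined for general smoothness, or for the problem of finding a good policy.

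The second problem is the more challenging one. A planner chooses its trajectory after seeing the fitted model, and steers towards places where the errors look favorable. Since it chooses from an infinite-dimensional family of curves, it may undo the cancellation. In tabular problems, selection of this kind costs only logarithmic factors (Agarwal et al., 2020; Li et al., 2020). We show that in continuous time it can change the exponent.

In this work we establish the following rates for the error at a given initial state.

| Task | Minimax rate |
|---|---|
| Evaluation of a given policy, $s\ge1$ | $n^{-s/(2s+d-1)}$ |
| Optimization, strongly convex control cost, $s\ge2$ | $(\log n/n)^{s/(2s+d-1)}$ |
| Optimization, strongly convex control cost, $1\le s<2$ | $n^{-2s/(3s+2d)}$ |
| Optimization, no control cost | $n^{-s/(2s+d)}$, up to logarithms |

The optimization rates apply both to estimating the optimal value and to the regret of the learned control. The third rate is exact when $d\ge3$ and there are at least two controls, and holds up to a logarithmic factor otherwise. For a Lipschitz system in three dimensions, the exponents for evaluation, optimization and regression are $1/4$, $2/9$ and $1/5$.

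The upper bound for optimization rests on a geometric fact: two nearly optimal trajectories that are close in position must also be close in velocity. This limits the number of trajectories that a planner can exploit. The lower bound hides a thin ridge of reward along a path that is cheap to follow but hard to predict.

Section 2 sets up the problem and Section 3 describes the procedures. Section 4 states the results, and Section 5 gives intuition for the phase transition. We review related work in Section 6 and conclude in Section 7. All proofs are in the appendices.

## 2 Notations and Setup

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the sup norm, and $\|\cdot\|_2$ for the $L_2$ norm of a function on the time interval $[0,1]$. For $a\in\mathbb R^m$, let $\bar a:=(1,a)\in\mathbb R^{m+1}$. A function on $\mathbb R^d$ is *periodic* if it is invariant under shifts by $\mathbb Z^d$.

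The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$, $m$ and the parameters $s,B$ of Section 4.1. The same is true of the threshold in "for large $n$".

### 2.2 Continuous-Time Control

Let $d\ge2$ and $m\ge1$, and let $\mathcal A\subset[-1,1]^m$ be closed and convex. The unknown *model* is a periodic matrix field $M:\mathbb R^d\to\mathbb R^{(d+1)\times(m+1)}$. Its first $d$ rows, $F$, give the dynamics, and its last row, $R$, gives the reward. Periodicity is used to avoid boundaries.

A *control* is a measurable map $a:[0,1]\to\mathcal A$. From an initial state $x$, it generates a trajectory $\gamma^a$ and a return $J(x,a)$:
$$
\dot\gamma^a_t=F(\gamma^a_t)\bar a_t,\quad \gamma^a_0=x,\qquad J(x,a):=\int_0^1\big(R(\gamma^a_t)\bar a_t-\ell(a_t)\big)\,dt. \tag{1}
$$
Here $\ell$ is a known control cost. The optimal value is $V^*(x):=\sup_aJ(x,a)$. A periodic feedback policy $\mu:\mathbb R^d\to\mathcal A$ has the value $V^\mu(x)$ obtained by setting $a_t=\mu(\gamma_t)$ in (1).

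### 2.3 Learning from Offline Data

We observe $n$ i.i.d. copies $(x_i,a_i,y_i)$ of a triple $(\mathbf x,\mathbf a,\mathbf y)\in[0,1)^d\times\mathcal A\times\mathbb R^{d+1}$, where
$$
\mathbf y=M(\mathbf x)\bar{\mathbf a}+\boldsymbol\xi .
$$
Thus $\mathbf y$ is a noisy reading of the velocity and the reward rate. Noisy velocity readings are also the measurement model of Koltchinskii et al. (2007) and Treven et al. (2023).

*Evaluation* asks for an estimate of $V^\mu$ for a given $\mu$. *Optimization* asks for an estimate of $V^*(x)$, and for a control $\hat a$ with small *regret* $V^*(x)-J(x,\hat a)$.

## 3 Estimation Procedures

**The model estimator.** Fix a bandwidth $h$ such that $1/h\ge3$ is an integer. For $z\in h\mathbb Z^d$, take the observations that fall in the cube $z+[0,h)^d$ modulo $\mathbb Z^d$. Let $P_z$ minimize $\sum_i|y_i-P(x_i)\bar a_i|^2$ over matrix-valued polynomials $P$ of degree less than $s$, with ties broken by minimum norm. We glue these fits with a partition of unity:
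$$
\hat M(x):=\sum_{z\in h\mathbb Z^d}P_z(x)\prod_{k=1}^d\big(1-|x_k-z_k|/h\big)_+ . \tag{2}
$$
The field $\hat M$ is periodic and Lipschitz.

**Evaluation.** We run Picard iteration with a fresh batch of data at each step, so that every fitted model is integrated along a curve independent of it. Given a failure probability $\delta$, let $\iota:=\log(2/\delta)$ and $K:=\lceil\frac12\log_2n\rceil$. For $k=1,\dots,K$, compute $\hat M_k=(\hat F_k;\hat R_k)$ by (2) from disjoint batches, with sizes and bandwidths
$$
N_k:=\lfloor n2^{k-K-1}\rfloor,\qquad h_k:=1/\big\lceil(N_k/\iota)^{1/(2s+d-1)}\big\rceil .
$$
Start from the line $\gamma^0_t:=x+(t,0,\dots,0)$. Writing $a^k_t:=\mu(\gamma^k_t)$, set
$$
\gamma^k_t:=x+\int_0^t\hat F_k(\gamma^{k-1}_\tau)\bar a^{k-1}_\tau d\tau,\qquad
\hat V^\mu(x):=\int_0^1\big(\hat R_K(\gamma_t^{K-1})\bar a_t^{K-1}-\ell(a_t^{K-1})\big)dt. \tag{3}
$$

**Optimization.** Here we plan in the fitted model, and only the bandwidth is unusual. Let
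$$
\epsilon_n:=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d-1}}+n^{-\frac{2s}{3s+2d}},\qquad h:=1/\lceil\epsilon_n^{-1/s}\rceil . \tag{4}
$$
Compute $\hat M$ from all the data, and define $\hat\gamma^a$ and $\hat J$ by (1) with $\hat M$ in place of $M$. Let $[x]$ denote $x$ rounded down to the grid $n^{-1}\mathbb Z^d$. Return any control $\hat a^x$ such that
$$
\hat V^*(x):=\hat J([x],\hat a^x)\ \ge\ \sup_a\hat J([x],a)-\epsilon_n . \tag{5}
$$
The choice can be made measurable by searching over a countable $L_2$-dense set of controls.

## 4 Minimax Analysis

This section establishes two sets of results:

1. Error bounds for the procedures above (Theorems 1 and 3).
2. Lower bounds that hold for every procedure (Theorem 4).

### 4.1 Assumptions in the Analysis

Fix $s\ge1$ and $B\ge1$. Assumption 1 is the usual smoothness condition. The restriction $s\ge1$ ensures that trajectories are unique. We assume nothing further about the value functions.

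**Assumption 1.** Let $k=\lceil s\rceil-1$. The partial derivatives of $M$ of order at most $k$ are bounded by $B$, and those of order $k$ are $(s-k)$-Hölder with constant $B$. The functions $\ell$ and $\mu$ are $B$-Lipschitz.

Assumption 2 says that the system keeps moving. Some condition of this kind is necessary. If $x$ is a rest point under $\mu$, estimating $V^\mu(x)$ amounts to estimating the reward at $x$, for which the regression rate is optimal (Stone, 1980).

**Assumption 2.** $|F(x)\bar a|\ge1/B$ for all $x\in\mathbb R^d$ and $a\in\mathcal A$.

Assumption 3 asks that the data cover the state space and excite every control direction.

**Assumption 3.** The density of $\mathbf x$ lies in $[1/B,B]$, and $\mathbb E(\bar{\mathbf a}\bar{\mathbf a}^\top\mid\mathbf x)\succeq I/B$. For all $v\in\mathbb R^{d+1}$, $\mathbb E(e^{\langle v,\boldsymbol\xi\rangle}\mid\mathbf x,\mathbf a)\le e^{B|v|^2}$.

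Assumption 4 is needed only for optimization. It holds for the usual quadratic control cost, and Theorem 4(iii) shows that it cannot be dropped.

**Assumption 4.** The function $\ell(a)-|a|^2/(2B)$ is convex on $\mathcal A$.

**Example 1.** Any system with periodically time-varying coefficients satisfies Assumption 2 once time is included in the state, since the clock has constant speed. Then $d-1$ is the physical dimension, and Theorem 1 says that unknown time dependence does not slow down evaluation. The assumption also holds for vehicles with a minimum speed, such as the Dubins car $\dot x=(\cos2\pi x_3,\sin2\pi x_3,a)$ perturbed by an unknown smooth drift of magnitude at most $1/2$.

### 4.2 Upper Bounds

#### 4.2.1 Policy evaluation

Our first result shows that integration along the flow saves one dimension at every smoothness level.

**Theorem 1.** *Let Assumptions 1–3 hold and let $n$ be large. For every $x$ and $\delta\in[n^{-d-1},1/2]$, with probability at least $1-\delta$,*
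$$
|\hat V^\mu(x)-V^\mu(x)|\lesssim\Big(\frac{\log(2/\delta)}{n}\Big)^{\frac s{2s+d-1}} .
$$
*For $\delta=n^{-d-1}$, with probability at least $1-1/n$,*
$$
\sup_x|\hat V^\mu([x])-V^\mu(x)|\lesssim(\log n/n)^{\frac s{2s+d-1}} .
$$

The proof is in Appendix A.2.

#### 4.2.2 Policy optimization

For optimization we must control the model error along all trajectories that the planner might select. Fix $x$, and let
$$
\mathcal N_x(\epsilon):=\{a: J(x,a)\ge V^*(x)-\epsilon\},\qquad \bar s:=\min\{s,2\}.
$$
The control problem is not concave. It may have a continuum of optimal trajectories, so $\mathcal N_x(\epsilon)$ need not shrink to a point as $\epsilon\to0$. The next proposition shows that its entropy is nevertheless small.

**Proposition 2.** *Let Assumptions 1 and 4 hold, and let $\epsilon>0$.*

*(i) For $a,a'\in\mathcal N_x(\epsilon)$ and $z:=\gamma^a-\gamma^{a'}$,*
$$
\|a-a'\|_2+\|\dot z\|_2\lesssim\sqrt\epsilon+\|z\|_\infty^{\bar s/2}.
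$$

*(ii) Let $H(\eta):=\eta^{s/2-1}$ if $s<2$, and $H(\eta):=\log(2/\eta)$ if $s\ge2$. For $\eta\in(0,1]$, the set $\mathcal N_x(\epsilon)$ can be partitioned into at most $\exp\{C(\sqrt\epsilon/\eta+H(\eta))\}$ classes, with $C\lesssim1$, such that $\|\gamma^a-\gamma^{a'}\|_\infty\le\eta$ within each class.*

The proof is in Appendix A.3. For comparison, the set of all trajectories can have entropy of order $1/\eta$. Combining the proposition with a localized chaining argument gives our main result.

**Theorem 3.** *Let Assumptions 1–4 hold, let $\epsilon_n$ be as in (4), and let $n$ be large. With probability at least $1-1/n$,*
$$
\sup_x|\hat V^*(x)-V^*(x)|+\sup_x\big(V^*(x)-J(x,\hat a^x)\big)\lesssim\epsilon_n .
$$

The proof is in Appendix A.4. The first term of $\epsilon_n$ dominates when $s\ge2$, and the second when $s<2$. Both are polynomially smaller than the regression rate. The theorem needs no controllability condition, and the optimal control need not be unique.

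### 4.3 Lower Bounds

Let $\mathcal A=[-1,1]^m$ and $\ell(a)=\lambda|a|^2/2$, where $\lambda\in\{0,1\}$. We say that a sequence $r_n$ is a *lower bound* for a loss if the following holds for some $c>0$ and all large $n$. For every procedure, there is an instance satisfying Assumptions 1–3 on which the loss is at least $cr_n$ with probability at least $1/3$.

Set $L_n:=1$ if $\min\{m,d-1\}\ge2$, and $L_n:=\log^2n$ otherwise.

**Theorem 4.** *Let $B$ exceed a constant depending only on $s,d,m$.*

*(i) For $\mu\equiv0$, the sequence $n^{-s/(2s+d-1)}$ is a lower bound for the error in $V^\mu(0)$, and $(\log n/n)^{s/(2s+d-1)}$ is a lower bound for the sup-norm error in $V^\mu$.*

*(ii) If $\lambda=1$, then*
$$
(\log n/n)^{\frac s{2s+d-1}}+(nL_n)^{-\frac{2s}{3s+2d}}
$$
*is a lower bound for the error in $V^*(0)$, and for the regret at $x=0$.*

*(iii) If $\lambda=0$, then $(nL_n)^{-s/(2s+d)}$ is a lower bound for the same two losses.*

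The proof is in Appendix B. Part (i) matches Theorem 1. Part (ii) matches Theorem 3 whenever $s\ge2$ or $L_n=1$. Part (iii) is matched up to logarithms by planning in the fitted model with $h\asymp(\log n/n)^{1/(2s+d)}$, by Lemmas 5 and 8 below.

The hard instances have known dynamics. On them a feedback rule is equivalent to an open-loop control, so the regret bounds apply to feedback policies as well.

## 5 Discussion of the Phase Transition

We give an informal account of the exponents, which the proofs do not rely on. The estimator (2) has bias $h^s$. Its noise has amplitude $\sigma=(nh^d)^{-1/2}$ and correlation length $h$. A fixed trajectory crosses about $1/h$ cubes, so the noise in its return is $\sigma\sqrt h$. Balancing this with $h^s$ gives the evaluation rate.

Now suppose the planner perturbs an optimal control by an amount $\theta$, at a cost of order $\theta^2$. It can then move sideways by one cube in time $h/\theta$, during which it crosses $1/\theta$ cubes. The average noise over such a stretch has size $\sigma\sqrt\theta$, and the planner can choose a favorable stretch every time. Its apparent gain is
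$$
\max_\theta\,(\sigma\sqrt\theta-\theta^2)\asymp\sigma^{4/3}.
$$
The total error is therefore $h^s+\sigma\sqrt h+\sigma^{4/3}$. At the bandwidth that is best for evaluation, the last term dominates exactly when $s<2$. Balancing it with $h^s$ gives $n^{-2s/(3s+2d)}$.

This argument concerns the optimism of one estimator, which one might try to correct. Theorem 4 shows that no correction improves the exponent, because a true ridge of the same height can hide among the spurious ones.

## 6 Related Work

### 6.1 Continuous-Time Reinforcement Learning

Mou and Zhu (2024) and Zheng et al. (2026) study high-order time discretization for policy evaluation. Mou (2025) gives statistical guarantees for policy evaluation in diffusions. That analysis relies on ellipticity, which deterministic systems lack. Treven et al. (2023) bound online regret for deterministic systems by propagating pointwise confidence bounds for the vector field. In our offline setting, an argument of this type gives the regression rate.

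In discrete time, Chen and Qi (2022) obtain nonparametric minimax rates for evaluation by treating the Bellman equation as an instrumental variable problem. Haußmann et al. (2026) study minimax rates for fitted Q-iteration with continuous actions.

### 6.2 Estimation of Integral Curves

The work closest to Theorem 1 is that of Koltchinskii et al. (2007). For a twice differentiable field, they prove a limit theorem for the plug-in estimate of one integral curve at rate $n^{-2/(d+3)}$. Sakhanenko (2010) proves a corresponding lower bound. This is our evaluation exponent at $s=2$, and the saving of one dimension is due to these authors. Theorem 1 covers every $s\ge1$, is non-asymptotic, and is uniform over initial states. These works do not consider control. Schötz and Siebel (2024) give lower bounds for the different problem of recovering the vector field from noisy trajectories.

### 6.3 Other Related Work

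Arias-Castro et al. (2008) study the detection of a path hidden in a noisy lattice. They prove lower bounds using the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Our construction for $s<2$ adapts this idea to smooth paths, with slopes chosen to balance control cost against reward. Our passage from a second moment bound to the impossibility of recovery follows Banks et al. (2018).

The exponent $4/3$ in Section 5 is known in physics from the speed-up of fronts in weakly random media (Kerstein and Ashurst, 1992). The midpoint comparison behind Proposition 2(i) is familiar from the theory of semiconcave value functions (Cannarsa and Sinestrari, 2004). Localization to near-optimal sets is standard in learning theory (Koltchinskii, 2006).

## 7 Conclusion

We have determined minimax rates for evaluation and optimization in deterministic continuous-time systems that keep moving. Under a strongly convex control cost, both tasks are easier than learning the model, and their exponents coincide exactly when $s\ge2$.

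We have not closed the logarithmic gap for $s<2$ and $\min\{m,d-1\}=1$. Our results also concern a fixed horizon and offline data, and do not address the computational cost of solving (5).

## Appendix A. Proof of the Upper Bounds

### A.1 Background and Auxiliary Results

We use three standard facts.

* **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $G$ be a sum of independent positive semidefinite $q\times q$ matrices of operator norm at most $b$, with $\mathbb EG\succeq\nu I$. Then $\mathbb P(\lambda_{\min}(G)\le\nu/2)\le qe^{-\nu/(8b)}$.
* **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6), in the following special case. Let $Z$ be a continuous process on $[0,1]$ with $Z_0=0$, whose increments $Z_t-Z_{t'}$ are subgaussian with variance proxy $v|t-t'|$. Then for $u\ge1$, $\|Z\|_\infty\lesssim\sqrt{vu}$ with probability at least $1-e^{-u}$.
* **Entropy of Sobolev balls** (Birman and Solomjak, 1967). For $\theta,\eta>0$, the set of curves $\mathcal W(\theta):=\{w:w_0=0,\ \|\dot w\|_2\le\theta\}$ can be partitioned into at most $e^{C\theta/\eta}$ classes of sup-norm diameter at most $\eta$.

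The first lemma describes the error of the model estimator. By the *design* we mean the collection $\{(x_i,a_i)\}$.

**Lemma 5.** *Compute (2) from $N\le n$ observations, where $Nh^d\ge\log^2n$ and $n$ is large. There is a design event of probability at least $1-n^{-d-3}$ on which*
$$
\hat M-M=\beta+\Xi,\qquad\|\beta\|_\infty\lesssim h^s,\qquad \Xi(x)=(Nh^d)^{-1/2}\sum_{j=1}^{h^{-d}}\Psi_j(x)\zeta_j .
$$
*Given such a design, the $\zeta_j$ are independent centered vectors of bounded dimension, subgaussian with variance proxy $\lesssim1$. Each $\Psi_j(x)$ is a deterministic linear map into the space of matrices. It has norm $\lesssim1$, is Lipschitz in $x$ with constant $\lesssim1/h$, and vanishes outside $z_j+[-h,h]^d+\mathbb Z^d$, where $z_j$ is the $j$-th grid point.*

*Moreover, with conditional probability at least $1-n^{-d-3}$,*
$$
\|\Xi\|_\infty+h\,\mathrm{Lip}(\Xi)\lesssim\sqrt{\log n/(Nh^d)} . \tag{6}
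$$

*Proof.* On the $j$-th cube the regressors are $\phi=p((x-z_j)/h)\otimes\bar a$, where $p$ lists the monomials of degree less than $s$. They are bounded. By Assumption 3, their Gram matrix $G_j=\sum_i\phi_i\phi_i^\top$ satisfies $\lambda_{\min}(\mathbb EG_j)\gtrsim Nh^d$. By the matrix and scalar Chernoff bounds, outside an event of probability $\lesssim ne^{-cNh^d}$, every cube contains $\lesssim Nh^d$ observations and has $\lambda_{\min}(G_j)\gtrsim Nh^d$.

On $z_j+[-h,h]^d$, the field $M$ differs from its Taylor polynomial at $z_j$ by $\lesssim h^s$. The fitted coefficients therefore equal the Taylor coefficients, plus a term of size $\lesssim h^s$, plus $G_j^{-1}\sum_i\phi_i\xi_i^\top$. Call the last term $(Nh^d)^{-1/2}\zeta_j$. Given the design, it is subgaussian with variance proxy $\lesssim1/\lambda_{\min}(G_j)$. Different cubes use different observations, which gives independence.

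Let $\Psi_j(x)$ evaluate at $x$ the polynomial with given coefficients, and multiply it by the weight of $z_j$ in (2). The weights sum to one, so the decomposition follows. Finally, a union bound gives $\max_j|\zeta_j|\lesssim\sqrt{\log n}$ with the stated probability, which implies (6). ∎

Next we show that moving curves spend little time in each cube. Call a curve $\gamma:[0,1]\to\mathbb R^d$ *transient* if, for all $z\in\mathbb R^d$ and $r>0$, it spends time at most $C_0r$ within distance $r$ of $z+\mathbb Z^d$. The constant $C_0\lesssim1$ is taken large enough to cover unit-speed lines and the curves in the next lemma. Fix also $B_1\lesssim1$ with $B_1\ge1+\sup_{x,a}|F(x)\bar a|$.

**Lemma 6.** *Suppose $\dot\gamma_t=F(y_t)\bar a_t+e_t$, where $a$ is a control, $y$ is a $B_1$-Lipschitz curve, and $\|e\|_\infty\le1/(4B)$. Then $\gamma$ is $B_1$-Lipschitz and transient.*

*Proof.* The speed bound is immediate. Fix $t_0$. The set $\{F(y_{t_0})\bar a:a\in\mathcal A\}$ is compact and convex, and its distance from the origin is at least $1/B$. Hence some unit vector $v$ has inner product at least $1/B$ with all its elements.

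Since $t\mapsto F(y_t)$ is Lipschitz, there is $c\gtrsim1$ such that $\langle v,\dot\gamma_t\rangle\ge1/(2B)$ whenever $|t-t_0|\le c$. During this interval, $\gamma$ spends time at most $4Br$ in any ball of radius $r$. A bounded number of such intervals covers $[0,1]$. For $r\le1$, the curve comes within distance $r$ of a bounded number of points of $z+\mathbb Z^d$, and the claim follows. For $r>1$ it is trivial. ∎

For a curve $\gamma$ and a measurable weight $u:[0,1]\to[-1,1]^{m+1}$, define
$$
Z(\gamma,u):=\int_0^1\Xi(\gamma_t)u_t\,dt,\qquad
\varrho\big((\gamma,u),(\gamma',u')\big):=\frac{\|\gamma-\gamma'\|_\infty}h+\|u-u'\|_2 .
$$

**Lemma 7.** *Condition on a design as in Lemma 5. Let $\gamma,\gamma'$ be fixed transient curves, let $u,u'$ be fixed weights, and let $\varrho$ be the distance between the two pairs.*

*(i) The vectors $Z(\gamma,u)$ and $Z(\gamma,u)-Z(\gamma',u')$ are subgaussian with variance proxies $\lesssim1/(Nh^{d-1})$ and $\lesssim\varrho^2/(Nh^{d-1})$, respectively.*

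*(ii) On the event (6), simultaneously for all pairs, $|Z(\gamma,u)-Z(\gamma',u')|\lesssim\varrho\sqrt{\log n/(Nh^d)}$.*

*Proof.* Let $g(t):=|\gamma_t-\gamma'_t|/h+|u_t-u'_t|$, so that $\|g\|_2\le\varrho$. Let $I_j$ be the set of times at which $\gamma$ or $\gamma'$ lies in the support of $\Psi_j$. Each $I_j$ has measure $\lesssim h$, and each $t$ belongs to a bounded number of the $I_j$.

The difference $Z(\gamma,u)-Z(\gamma',u')$ is linear in the $\zeta_j$, and the coefficient of $\zeta_j$ has norm $\lesssim(Nh^d)^{-1/2}\int_{I_j}g$. By the Cauchy–Schwarz inequality,
$$
\sum_j\Big(\int_{I_j}g\Big)^2\lesssim h\sum_j\int_{I_j}g^2\lesssim h\varrho^2 .
$$
This proves the bound for the difference. Taking $\gamma'=\gamma$ and $u'=0$ gives the other bound in (i). Part (ii) follows from (6) and $\int g\le\varrho$. ∎

The last lemma bounds the error in the return by integrals of the model error, with the absolute value outside the integral.

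**Lemma 8.** *For a control $a$ and an initial state $x$, let*
$$
D:=\sup_{t\le1}\Big|\int_0^t(\hat M-M)(\hat\gamma^a_\tau)\bar a_\tau d\tau\Big| .
$$
*Then $|\hat J(x,a)-J(x,a)|\lesssim D\lesssim\|\hat M-M\|_\infty$. Moreover, $w:=\hat\gamma^a-\gamma^a$ satisfies $\|\dot w\|_\infty\lesssim\|\hat M-M\|_\infty$.*

*Proof.* We have
$$
\dot w=(F(\hat\gamma^a)-F(\gamma^a))\bar a+(\hat F-F)(\hat\gamma^a)\bar a .
$$
Integrating gives $|w_t|\le C\int_0^t|w_\tau|d\tau+D$, so $\|w\|_\infty\lesssim D$ by Grönwall's inequality. The same decomposition for $R$ gives $|\hat J-J|\lesssim\|w\|_\infty+D$. The bound on $\dot w$ now follows from the display. ∎

### A.2 Proof of Theorem 1

Every batch has size $N_k\gtrsim\sqrt n$, and $N_kh_k^d\asymp\iota h_k^{1-2s}$ is at least a positive power of $n$. Hence Lemma 5 applies to each batch. With probability at least $1-2Kn^{-d-3}\ge1-\delta/2$, its design event and (6) hold for all batches, and then $\max_k\|\hat M_k-M\|_\infty=o(1)$.

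If these events hold for the first $k-1$ batches, then $\gamma^{k-1}$ is $B_1$-Lipschitz and transient. This follows by induction from Lemma 6, taking $y$ to be the previous iterate.

Condition on those batches and on a good design for batch $k$. Then $\gamma^{k-1}$ is a fixed curve. Apply Lemma 7(i) with the weights $\bar a^{k-1}\mathbf 1_{[0,t]}$, and then Dudley's inequality. With conditional probability at least $1-e^{-(\iota+K-k+1)}$,
$$
D_k:=\sup_t\Big|\int_0^t(\hat M_k-M)(\gamma^{k-1}_\tau)\bar a_\tau^{k-1}d\tau\Big|
\lesssim h_k^s+\sqrt{\frac{\iota+K-k+1}{N_kh_k^{d-1}}}\lesssim2^{K-k}\Big(\frac\iota n\Big)^{\frac s{2s+d-1}} .
$$
These failure probabilities sum to at most $\delta/2$.

Let $\gamma$ be the true closed-loop trajectory, and let $L\lesssim1$ be a Lipschitz constant of $x\mapsto M(x)\overline{\mu(x)}$. By (3),
$$
|\gamma^k_t-\gamma_t|\le D_k+L\int_0^t|\gamma^{k-1}_\tau-\gamma_\tau|\,d\tau .
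$$
Iterating this inequality gives
$$
\|\gamma^{K-1}-\gamma\|_\infty\le\sum_{j=0}^{K-2}\frac{L^j}{j!}D_{K-1-j}+\frac{L^{K-1}}{(K-1)!}\|\gamma^0-\gamma\|_\infty\lesssim\Big(\frac\iota n\Big)^{\frac s{2s+d-1}} .
$$
Here we used $\sum_j(2L)^j/j!=e^{2L}$, and $L^{K-1}/(K-1)!=o(1/n)$ because $K\asymp\log n$. The first claim follows, since $|\hat V^\mu(x)-V^\mu(x)|\lesssim D_K+\|\gamma^{K-1}-\gamma\|_\infty$.

For the second claim, take a union bound over the $n^d$ grid points modulo $\mathbb Z^d$. The function $V^\mu$ is Lipschitz by Grönwall's inequality, so rounding costs $O(1/n)$. ∎

### A.3 Proof of Proposition 2

(i) Write $\gamma=\gamma^a$ and $\gamma'=\gamma^{a'}$. Let $a^\circ:=(a+a')/2$, which is a control because $\mathcal A$ is convex, and let $y:=(\gamma+\gamma')/2$. At each time,
$$
\begin{aligned}
e&:=\tfrac12\big(M(\gamma)\bar a+M(\gamma')\bar a'\big)-M(y)\bar a^\circ\\
&=\tfrac12\big(M(\gamma)+M(\gamma')-2M(y)\big)\bar a^\circ+\tfrac14\big(M(\gamma)-M(\gamma')\big)(\bar a-\bar a').
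\end{aligned}
$$
By Assumption 1, the second difference of $M$ is $\lesssim|z|^{\bar s}$, and the first difference is $\lesssim|z|$. Therefore
$$
\int_0^1|e_t|\,dt\lesssim E:=\|z\|_\infty^{\bar s}+\|z\|_\infty\|a-a'\|_2 .
$$

The curve $y$ starts at $x$, and $\dot y-F(y)\bar a^\circ$ consists of the first $d$ coordinates of $e$. Grönwall's inequality gives $\|y-\gamma^{a^\circ}\|_\infty\lesssim E$. Using the last coordinate of $e$, the Lipschitz property of $R$, and Assumption 4, we obtain
$$
V^*(x)\ge J(x,a^\circ)\ge\frac{J(x,a)+J(x,a')}2+\frac{\|a-a'\|_2^2}{8B}-CE .
$$
Hence $\|a-a'\|_2^2\lesssim\epsilon+E$. By Young's inequality and $\|z\|_\infty\lesssim1$, this implies $\|a-a'\|_2^2\lesssim\epsilon+\|z\|_\infty^{\bar s}$. The bound on $\dot z$ follows from $|\dot z|\lesssim|z|+|a-a'|$.

(ii) All trajectories from $x$ lie within sup distance $2B_1$ of each other. Consider a class of controls in $\mathcal N_x(\epsilon)$ whose trajectories have diameter at most $r$. By (i), these trajectories lie in a translate of $\mathcal W(C(\sqrt\epsilon+r^{\bar s/2}))$. The class therefore splits into at most
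$$
\exp\{C'(\sqrt\epsilon/r+r^{\bar s/2-1})\}
$$
classes of diameter at most $r/2$. Apply this with $r=2B_1,B_1,B_1/2,\dots$, until the diameter is at most $\eta$. The exponents sum to $\lesssim\sqrt\epsilon/\eta+H(\eta)$. ∎

### A.4 Proof of Theorem 3

We first place the model trajectories of near-optimal controls in a deterministic set of small entropy. We then bound the noise over that set by chaining, and finally solve a fixed-point inequality for the regret.

The choice (4) gives
$$
h^s\le\epsilon_n,\qquad\frac{\log n}{nh^{d-1}}\lesssim\epsilon_n^2,\qquad\frac1{nh^d}\lesssim\epsilon_n^{3/2}. \tag{7}
$$
In particular, $\sigma_n:=\sqrt{\log n/(nh^d)}=o(\sqrt{\epsilon_n})$. We condition throughout on a design as in Lemma 5. On the event (6), $\|\hat M-M\|_\infty=o(\sqrt{\epsilon_n})$.

**(Step 1)** Fix a grid point $x$ and $\epsilon\in[\epsilon_n,1]$, and put $\theta:=\sqrt\epsilon$. Define the deterministic set
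$$
\mathcal T:=\big\{(\gamma^a+w,\ \bar a\mathbf 1_{[0,t]}):\ a\in\mathcal N_x(\epsilon),\ w_0=0,\ \|\dot w\|_\infty\le\sqrt{\epsilon_n},\ t\in[0,1]\big\}.
$$
Its curves are transient by Lemma 6. On the event (6), Lemma 8 shows that $(\hat\gamma^a,\bar a\mathbf 1_{[0,t]})\in\mathcal T$ for all $a\in\mathcal N_x(\epsilon)$ and all $t$. Consequently,
$$
\sup_{a\in\mathcal N_x(\epsilon)}|\hat J(x,a)-J(x,a)|\lesssim h^s+\sup_{\mathcal T}|Z| . \tag{8}
$$

We claim that for $r\in[\theta,1]$, the set $\mathcal T$ is covered by subsets of $\varrho$-diameter $\lesssim r$ whose number $Q(r)$ satisfies
$$
\log Q(r)\lesssim\frac\theta{hr}+\log n . \tag{9}
$$
To see this, partition each of the three parameters.

* Partition $\mathcal N_x(\epsilon)$ by Proposition 2(ii), with $\eta=hr$.
* Partition the perturbations $w$, which lie in $\mathcal W(\theta)$, into classes of sup-norm diameter at most $hr$.
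* Partition the range of $t$ into intervals of length at most $r^2$.

Within a product class, the curves differ by at most $2hr$. By Proposition 2(i), the weights differ in $L_2$ by $\lesssim\theta+(hr)^{\bar s/2}+r$. We now distinguish two cases.

* If $s<2$, then $(hr)^{s/2}\le h^{s/2}\le\theta\le r$, and hence also $H(hr)\le\theta/(hr)$.
* If $s\ge2$, then $(hr)^{\bar s/2}\le r$ and $H(hr)\lesssim\log n$.

In both cases the $\varrho$-diameter is $\lesssim r$. Counting the product classes gives (9).

**(Step 2)** Let $r_k:=2^{-k}$, and let $k_*\lesssim\log n$ be the last index with $r_k\ge\theta$. For each $k\le k_*$, choose one representative from every set of the cover at scale $r_k$. For $\tau\in\mathcal T$, let $\tau_k$ be the representative of a set containing $\tau$. Then
$$
Z(\tau)=Z(\tau_0)+\sum_{k=1}^{k_*}\big(Z(\tau_k)-Z(\tau_{k-1})\big)+\big(Z(\tau)-Z(\tau_{k_*})\big).
$$
There are at most $Q(r_k)Q(r_{k-1})$ pairs $(\tau_k,\tau_{k-1})$, each at distance $\lesssim r_k$. By Lemma 7(i), (9) and a union bound, with probability at least $1-n^{-d-3}$,
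$$
\sup_\tau|Z(\tau_{k_*})|\lesssim\sum_{k=0}^{k_*}r_k\sqrt{\frac{\theta/(hr_k)+\log n}{nh^{d-1}}}\lesssim\sqrt{\frac{\theta}{nh^d}}+\sqrt{\frac{\log n}{nh^{d-1}}} .
$$
On the event (6), Lemma 7(ii) gives $|Z(\tau)-Z(\tau_{k_*})|\lesssim\sigma_n\theta$. Combining these bounds with (7) and (8),
$$
\sup_{a\in\mathcal N_x(\epsilon)}|\hat J(x,a)-J(x,a)|\lesssim\epsilon_n+\epsilon_n^{3/4}\epsilon^{1/4}+\sqrt{\epsilon_n\epsilon}\lesssim\sqrt{\epsilon_n\epsilon}. \tag{10}
$$

**(Step 3)** Take a union bound over the $n^d$ grid points and the $O(\log n)$ values $\epsilon=2^i\epsilon_n\le1$, $i\ge0$. Including the events of Lemma 5, we find that (6) and all these instances of (10) hold with probability at least $1-1/n$.

For a grid point $x$, let $\Delta$ be the regret of $\hat a^x$. By Lemma 8 and (5), $\Delta\le\epsilon_n+C\|\hat M-M\|_\infty\le1/2$. Hence one of the above values of $\epsilon$ satisfies $\Delta\le\epsilon\le\max\{\epsilon_n,2\Delta\}$.

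Pick any $a^*\in\mathcal N_x(\epsilon_n)$. Both $a^*$ and $\hat a^x$ lie in $\mathcal N_x(\epsilon)$, and $\hat J(x,\hat a^x)\ge\hat J(x,a^*)-\epsilon_n$. By (10),
$$
\Delta\le2\epsilon_n+C\sqrt{\epsilon_n\max\{\epsilon_n,2\Delta\}} .
$$
Thus $\Delta\lesssim\epsilon_n$ and $\epsilon\lesssim\epsilon_n$. A second use of (10) gives $|\hat V^*(x)-V^*(x)|\lesssim\epsilon_n$.

Finally, $J(\cdot,a)$ is Lipschitz uniformly in $a$, by Grönwall's inequality. Passing from $[x]$ to a general $x$ therefore costs $O(1/n)$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Hiding a Ridge along a Random Path

Let $p:=\min\{m,d-1,2\}$. Write the state as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. We use the known dynamics in which the first coordinate has unit speed and $\dot y=(a_1,\dots,a_p,0,\dots,0)$. The reward does not depend on $a$. The design is uniform on $[0,1)^d\times\mathcal A$, and the noise is standard Gaussian. Assumptions 2 and 3 then hold for $B\ge3$.

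Fix three smooth functions:

* $\chi:\mathbb R\to[0,1]$, supported in $[1/2,1]$, with $\int\chi=1/4$;
* $\psi:\mathbb R^{d-1}\to[0,1]$, supported in the unit ball, with $\psi(0)=1$;
* a periodic $g_0$ on $\mathbb R^{d-1}$ with $0\le g_0(y)\le\pi^2|y|^2/8$, where the upper bound is an equality for $|y|\le1/4$.

The *null instance* has reward $\lambda g_0(y)$, return $J_0$ and data law $\mathbb P_0$. Wirtinger's inequality states that $\|\dot y\|_2^2\ge(\pi^2/4)\|y\|_2^2$ when $y_0=0$. It implies
$$
J_0(0,a)\le0\quad\text{for every control }a, \tag{11}
$$
with equality for $a\equiv0$.

Let $h<1/4$, and let $\eta\in(0,1)$ be a small constant. Let $\omega:[0,1]\to\mathbb R^p\times\{0\}$ be a smooth path with
$$
\|\omega\|_\infty\le1/4,\qquad\|\dot\omega\|_\infty\le1,\qquad\|\omega^{(k)}\|_\infty\lesssim h^{1-k}\quad(1\le k\le\lceil s\rceil). \tag{12}
$$
The *planted instance* adds to the reward the periodic extension of
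$$
g_\omega(t,y):=\eta h^s\chi(t)\,\psi\big((y-\omega_t)/h\big).
$$
Denote its return by $J_\omega$ and its data law by $\mathbb P_\omega$. By the chain rule, the derivatives of $g_\omega$ of order $k\le\lceil s\rceil$ are $O(h^{s-k})$, with constants independent of $B$. Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ shows that Assumption 1 holds for large $B$.

Now let $\omega$ be random, and let $\omega'$ be an independent copy. Define their overlap $O$ and a signal strength $\Lambda$ by
$$
O:=\int_{1/2}^1\mathbf 1\{|\omega_t-\omega'_t|\le2h\}\,dt,\qquad\Lambda:=2^d\eta^2nh^{2s+d-1}.
$$

**Lemma 9.** *Suppose that $\mathbb Ee^{2\Lambda O}\le5/4$.*

*(i) Every test between $\mathbb P_0$ and the mixture $\mathbb E_\omega\mathbb P_\omega$ has an error probability of at least $3/8$ under one of them.*

*(ii) Suppose also that $\Lambda\to\infty$, that $\omega_0=0$, and that the control $a^\omega$ with first $p$ coordinates $\dot\omega$ and other coordinates zero always satisfies $J_0(0,a^\omega)\ge-\eta h^s/16$. Then $h^s$ is a lower bound for the error in $V^*(0)$ and for the regret at $0$.*

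*Proof.* (i) Let $\mathcal L_\omega:=d\mathbb P_\omega/d\mathbb P_0$. Since $0\le g_\omega g_{\omega'}\le1$, and $e^u\le1+2u$ on $[0,1]$,
$$
\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}=\Big(\int_{[0,1)^d} e^{g_\omega g_{\omega'}}\Big)^n\le\exp\Big(2n\int_{[0,1)^d} g_\omega g_{\omega'}\Big)\le e^{\Lambda O}. \tag{13}
$$
The $\chi^2$ divergence of the mixture from $\mathbb P_0$ is thus at most $1/4$, and so is the total variation distance. The two error probabilities of any test therefore sum to at least $3/4$.

(ii) By (11), the optimal value at $0$ vanishes under the null. In a planted instance it is at least
$$
J_\omega(0,a^\omega)\ge\eta h^s/4-\eta h^s/16=3\eta h^s/16 .
$$
Applying (i) to the test that thresholds an estimate at $3\eta h^s/32$ proves the claim about $V^*(0)$.

For the regret, let $\hat y$ be the transverse path generated by the learned control $\hat a$. It depends on $\omega$ only through the data. Let $I_t(\omega)$ indicate that $\hat y_t$ is within distance $h$ of $\omega_t+\mathbb Z^{d-1}$, and let $W:=\int_{1/2}^1I_t(\omega)dt$. By (11), $J_\omega(0,\hat a)\le\eta h^sW$, so the regret is at least $\eta h^s(3/16-W)$.

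If $I_t(\omega)=I_t(\omega')=1$, then $|\omega_t-\omega'_t|\le2h$, because both paths stay in the ball of radius $1/4$. Draw $\omega$ at random and the data from $\mathbb P_\omega$. By the Cauchy–Schwarz inequality and (13),
$$
\begin{aligned}
(\mathbb EW)^2&=\Big(\mathbb E_0\int_{1/2}^1\mathbb E_\omega[\mathcal L_\omega I_t(\omega)]\,dt\Big)^2\\
&\le\mathbb E_0\mathbb E_{\omega,\omega'}\Big[\mathcal L_\omega\mathcal L_{\omega'}\int_{1/2}^1I_t(\omega)I_t(\omega')\,dt\Big]\le\mathbb E[Oe^{\Lambda O}]\le\frac5{4\Lambda}.
\end{aligned}
$$
The last step uses $O\le e^{\Lambda O}/\Lambda$. Hence $W\le1/8$ with probability tending to one. For large $n$, some fixed $\omega$ therefore gives regret at least $\eta h^s/16$ with probability at least $1/3$. ∎

### B.2 A Slow Path That Is Hard to Predict

The next lemma supplies a random path of small speed whose overlap with an independent copy has exponential tails.

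**Lemma 10.** *Let $1/n\le h\le\theta\le1/8$. There is a random path $\omega$ satisfying (12), with $\omega_0=0$ and $\|\dot\omega\|_\infty\le\sqrt2\,\theta$, such that for some $\kappa\lesssim L_nh/\theta$,*
$$
\mathbb Ee^{uO}\le(1-u\kappa)^{-1}\qquad\text{for }0\le u<1/\kappa .
$$

*Proof.* Let $K\ge0$ be the integer with $h/\theta\le2^{-K}<2h/\theta$. For $0\le j\le K$, put
$$
b_j:=\tfrac17\,2^{-(K-j)/4}\quad\text{if }p=2,\qquad b_j:=\frac1{K+1}\quad\text{if }p=1 .
$$
In both cases $\sum_jb_j\le1$. Let the $U_{jk}$ be i.i.d. uniform on $[-1,1]^p$, and define $\omega$ by $\omega_0=0$ and
$$
\dot\omega_t:=\theta\sum_{j=0}^Kb_j\sum_{k=0}^{2^j-1}U_{jk}\,\chi(2^jt-k).
$$
The speed bound is immediate, and (12) holds because $2^K\le1/h$.

Let $\mathcal F_t$ be generated by the whole path $\omega'$ and by the $U_{jk}$ with $k2^{-j}<t$. Then $f_t:=\mathbf 1\{|\omega_t-\omega'_t|\le2h\}$ is $\mathcal F_t$-measurable.

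Suppose that $2^{1-j}\le\tau-t<2^{2-j}$ for some $1\le j\le K$. Then $[t,\tau]$ contains a whole dyadic interval $[k2^{-j},(k+1)2^{-j}]$. The corresponding $U_{jk}$ is independent of $\mathcal F_t$ and of all the other coefficients. It enters $\omega_\tau$ through the additive term $\theta b_j2^{-j}U_{jk}/4$. Integrating over this variable first gives
$$
\mathbb E(f_\tau\mid\mathcal F_t)\le\Big(\frac{8h2^j}{\theta b_j}\Big)^p\le\Big(\frac{8\cdot2^{j-K}}{b_j}\Big)^p .
$$
For $\tau-t<2^{1-K}$ we use $f_\tau\le1$. It follows that
$$
\mathbb E\Big(\int_t^1f_\tau\,d\tau\,\Big|\,\mathcal F_t\Big)\le\kappa:=2^{1-K}+\sum_{j=1}^K2^{1-j}\Big(\frac{8\cdot2^{j-K}}{b_j}\Big)^p .
$$
If $p=2$, the $j$-th summand is $\lesssim2^{-K}2^{-(K-j)/2}$. If $p=1$, it is $\lesssim2^{-K}(K+1)$. In both cases $\kappa\lesssim L_nh/\theta$.

We finish with the argument of Khas'minskii (1959). Conditioning successively at the times $t_{q-1},\dots,t_1,0$ gives
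$$
\mathbb EO^q\le q!\;\mathbb E\int_{0<t_1<\dots<t_q<1}f_{t_1}\cdots f_{t_q}\,dt_1\cdots dt_q\le q!\,\kappa^q .
$$
Summing the exponential series proves the lemma. ∎

### B.3 Proof of Theorem 4

**(Step 1: evaluation.)** Under $\mu\equiv0$, the transverse coordinate stays constant. Planting a ridge along a constant path $\omega\equiv v$ therefore raises $V^\mu(0,v)$ by $\eta h^s/4$.

For the pointwise bound, take $v=0$ and $h=n^{-1/(2s+d-1)}$. Then $\mathbb Ee^{2\Lambda O}=\exp(2^d\eta^2)\le5/4$ for small $\eta$.

For the sup-norm bound, take $h=(\log n/n)^{1/(2s+d-1)}$. Draw $v$ uniformly from at least $1/(12h)$ points on the first transverse axis, spaced $3h$ apart within $[0,1/4]$. Distinct points give $O=0$, so for small $\eta$,
$$
\mathbb Ee^{2\Lambda O}\le1+12h\,n^{2^d\eta^2}\to1 . \tag{14}
$$

In each case, consider the test that rejects when the estimate is at distance at least $\eta h^s/8$ from the null value, measured at $0$ or in sup norm respectively. Applying Lemma 9(i) to this test proves part (i).

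**(Step 2: $\lambda=1$ and $s\ge2$.)** Take $h$ and $v$ as in the sup-norm bound, and set $\omega_t:=v\sin(\pi t/2)$. This path satisfies (12). It attains equality in Wirtinger's inequality, so $J_0(0,a^\omega)=0$.

For $t\ge1/2$, distinct paths are at distance at least $3h/\sqrt2>2h$. Thus (14) holds again, and $\Lambda\asymp\log n\to\infty$. Lemma 9(ii) gives the lower bound $(\log n/n)^{s/(2s+d-1)}$. This is the dominant term of part (ii) when $s\ge2$.

**(Step 3: $\lambda=1$ and $s<2$.)** Draw $\omega$ from Lemma 10 with
$$
h:=(nL_n)^{-2/(3s+2d)},\qquad\theta:=\sqrt{\eta h^s}/8 .
$$
Since $s<2$, we have $h\le\theta$ for large $n$. As $g_0\ge0$, the null return satisfies $J_0(0,a^\omega)\ge-\theta^2\ge-\eta h^s/16$. Moreover, with constants independent of $\eta$,
$$
\Lambda\kappa\lesssim\eta^{3/2}\,nL_nh^{3s/2+d}=\eta^{3/2},\qquad\Lambda=2^d\eta^2h^{s/2-1}/L_n\to\infty .
$$
For small $\eta$ we have $2\Lambda\kappa\le1/5$, so Lemma 10 gives $\mathbb Ee^{2\Lambda O}\le5/4$. Lemma 9(ii) yields the lower bound $h^s=(nL_n)^{-2s/(3s+2d)}$. This is the dominant term of part (ii) when $s<2$.

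**(Step 4: $\lambda=0$.)** Now $J_0\equiv0$. Draw $\omega$ from Lemma 10 with $h:=(nL_n)^{-1/(2s+d)}$ and $\theta:=1/8$. Then $\Lambda\kappa\lesssim\eta^2$ and $\Lambda\asymp1/(hL_n)\to\infty$. For small $\eta$, Lemma 9(ii) proves part (iii). ∎

## References

A. Agarwal, S. Kakade and L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26, 1998.

M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

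P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. *ICML*, 2022.

K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12, 2000.

O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26, 1998.

M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

A. Kerstein and W. Ashurst. Propagation rate of growing interfaces in stirred fluids. *Physical Review Letters*, 68, 1992.

R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

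V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.

V. Koltchinskii, L. Sakhanenko and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics*, 35, 2007.

G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv preprint, 2025.

W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv preprint, 2024.

L. Sakhanenko. Lower bounds for accuracy of estimation in diffusion tensor imaging. *Theory of Probability and Its Applications*, 54, 2010.

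C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv preprint, 2024.

C. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8, 1980.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

L. Treven, J. Hübotter, B. Sukhija, F. Dörfler and A. Krause. Efficient exploration in continuous-time model-based reinforcement learning. *NeurIPS*, 2023.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Ç. Yildiz, M. Heinonen and H. Lähdesmäki. Continuous-time model-based reinforcement learning. *ICML*, 2021.

Y. Zheng, R. Zhang, S. Wu, S. Bian, H. Zhang, L. Zeng, X. Ma and Y. Zhang. Beyond Bellman: high-order generator regression for continuous-time policy evaluation. arXiv:2604.18972, 2026.
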